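# A DICHOTOMY FOR BOREL POLICIES IN DISCOUNTED DYNAMIC PROGRAMMING WITH EUCLIDEAN ACTION SETS

Claude

*Autonomous unpublished manuscript*

This paper characterizes the discounted dynamic programming models, within the class described next, that have Borel ε-optimal policies whatever bounded Borel function of the state is added to the reward. As in Nowak [15], the action sets are closed subsets of $R^n$ with a Borel graph, the reward $r$ is bounded and upper semi-continuous in the action, and only measurability is required in the state. We replace the setwise continuity of the law of motion, assumed in [15], by weak continuity in the action. This admits deterministic and other singular systems, among them Blackwell's example [1] of a non-Borel optimal reward.

We prove that this example is the only obstruction (Theorem 5.1). If the model contains a copy of it, in the sense of Section 2, then some reward $r(s,a)+h(s)$ has a non-Borel optimal reward function. Otherwise all these rewards admit stationary Borel ε-optimal policies. In particular, measurability of all the optimal reward functions implies the existence of the policies. This implication is false for closed action sets in a general Polish space.

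For deterministic systems with state rewards, the criterion is a condition on reachable sets (Theorem 5.2). The method also gives ε-optimal policies for a class of singular systems with sufficiently regular action sets on the line or in the plane (Theorem 5.3), a result that fails in dimension three. All of this rests on the selection theorem of Section 2.

**1. Notation and definitions.** An *SB-space* is a Borel subset of a Polish space, and *measurable* always means Borel measurable. We write $M(X)$ for the bounded measurable real functions on $X$, $\|\cdot\|$ for the supremum norm, and $1_B$ for the indicator of $B$. A *multifunction* $\varphi$ has non-empty sets as values. A *measurable selection* of $\varphi$ is a measurable $f$ with $f(s)\in\varphi(s)$ for all $s$.

Let $N$ be the set of positive integers and $C:=\{0,1\}^N$. A *Cantor set* is a homeomorphic copy of $C$. For $x\in C$, $x|k$ is the word formed by its first $k$ terms. For a Polish space $Y$, $\mathcal K(Y)$ is the space of its compact subsets, including $\emptyset$, with the Vietoris topology. The symbol proj denotes projection on the first factor.

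We use the following classical facts. The numbers refer to [11], and $S$ is an SB-space.

F1 (Novikov; 18.18, 28.8). *Let $Z$ be $R^n$ or a compact metric space. If $B\subset S\times Z$ is Borel and has closed $s$-sections, then $\operatorname{proj}B$ is Borel, and $B$ contains the graph of a measurable function on $\operatorname{proj}B$.*

F2 (28.8). *A map $K:S\to\mathcal K(Y)$ is measurable if and only if $\{(s,y):y\in K(s)\}$ is Borel.*

F3 (13.7, 15.1). *Every SB-space is the image of a closed subset of $N^N$ under a continuous bijection. Such a bijection maps Borel sets to Borel sets.*

F4 (14.2, 14.7, 14.12). *Some Borel subset of $C\times C$ has a non-Borel projection. Disjoint analytic sets can be separated by a Borel set. A map between SB-spaces with a Borel graph is measurable.*

F5 (8.38, 19.6). *Countably many measurable maps from $C$ to Polish spaces have continuous restrictions to a common Cantor set. For maps on $C\times C$ the same holds with a product of two Cantor sets.*

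We also need a simple consequence of F4.

F6. *Let $X,Y$ be SB-spaces and let $\Lambda\subset X\times Y$ be σ-compact. The set $O$ of points lying in at least two sections $\Lambda_x$ is Borel. So is the set $E$ of points lying in exactly one, and the map assigning to $y\in E$ its index $x$ is measurable.*

Indeed, $O$ and $O\cup E$ are continuous images of σ-compact sets, and $\Lambda\cap(X\times E)$ is the graph of the map.

**2. Selection theorem.** In this section $S$ and $Y$ are non-empty SB-spaces, $\varphi$ is a closed-valued multifunction from $S$ to $R^n$ with Borel graph $G$, $q$ is a transition probability from $G$ to $Y$, and $0<\beta\le1$. We assume:

B1. For each $s\in S$ and each bounded continuous $u$ on $Y$, the function $\int u(y)\,q(dy|s,\cdot)$ is continuous on $\varphi(s)$.

B2. $r\in M(G)$, and $r(s,\cdot)$ is upper semi-continuous on $\varphi(s)$ for each $s\in S$.

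For $u\in M(Y)$ put
$$Lu(s,a):=r(s,a)+\beta\int_Y u(y)\,q(dy|s,a),\qquad Tu(s):=\sup_{a\in\varphi(s)}Lu(s,a).\tag{2.1}$$
If $u$ is upper semi-continuous, then so is $Lu(s,\cdot)$.

In Blackwell's example the action $z\in C$ leads from the state $x\in C$ to the point $(x,z)$, and $r=0$. Hence $T1_B=\beta1_{\operatorname{proj}B}$. The next definition describes a copy of this situation inside another model.

A *Blackwell configuration* with levels $c<d$ consists of a continuous map $x\mapsto s_x$ from $C$ to $S$, a measurable map $e$ from a Borel set $E\subset Y$ to $C\times C$, and functions $u_0\le u_1$ in $M(Y)$, subject to condition (2.2) below. The sets $e^{-1}(x,z)$ are its *cells*. For Borel $B\subset C\times C$, let $u^B$ equal $u_1$ on $e^{-1}(B)$ and $u_0$ elsewhere, and write $u^{x,z}$ when $B=\{(x,z)\}$. The condition is
$$Tu^{x,z}(s_x)\ge d,\qquad Tu^{(C\setminus\{x\})\times C}(s_x)\le c,\qquad x,z\in C.\tag{2.2}$$
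Thus a prize on any single cell of the column $x$ raises the value at $s_x$ to at least $d$, whereas prizes on all the other columns together do not raise it above $c$. By monotonicity,
$$Tu^B(s_x)\ge d\ \text{ if }x\in\operatorname{proj}B,\qquad Tu^B(s_x)\le c\ \text{ otherwise}.\tag{2.3}$$
In particular, the states $s_x$ are distinct and form a Cantor set.

THEOREM 2.1. *Assume* B1 *and* B2. *Let $u\in M(Y)$, $u\ge0$, and $c<d$. Then at least one of the following holds:*

(I) *some measurable selection $f$ of $\varphi$ satisfies $Lu(s,f(s))\ge c$ whenever $Tu(s)>d$;*

(II) *there is a Blackwell configuration with levels $c,d$ and $0\le u_0\le u_1=u$.*

Fix $u,c,d$. The proof requires some preparation and three lemmas.

Call $D\subset S$ *small* if some measurable selection $f$ of $\varphi$ satisfies $Lu(s,f(s))\ge c$ on $D$. The empty set is small by F1. Each small set lies in a small Borel set. By patching selections, a countable union of small sets is small.

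A finite indexed family $\mathcal W$ of Borel subsets of $G$ is *large* if the analytic set
$$D(\mathcal W):=\bigcap_{W\in\mathcal W}\operatorname{proj}W$$
is not small. If a member of a large family is a countable union of Borel sets, then it can be replaced by one of them so that the family stays large.

Applying F3 to the graph of $u$, we identify $Y$ with a closed set $Y^*\subset N^N$. The topology of $Y^*$ is finer than that of $Y$, has the same Borel sets, and makes $u$ continuous. Put $\mathcal K:=\mathcal K(Y^*)$. We regard $Y^*$ as a subset of the compact space $Z:=(N\cup\{\infty\})^N$.

If $\nu_\omega$ is a measurable family of subprobability measures on $Z$ and $\delta>0$, then there is a measurable map $\omega\mapsto K(\omega)\in\mathcal K$ with
$$\nu_\omega(Y\setminus K(\omega))<\delta.\tag{2.4}$$
To obtain it, take the least $b_j\in N$ with $\nu_\omega\{y\in Y^*:y_j>b_j\}<\delta2^{-j}$, and put $K(\omega):=\{y\in Y^*:y_j\le b_j\text{ for all }j\}$.

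Let $\hat Y$ be a metrizable compactification of $Y$ in its original topology. For $K\in\mathcal K$, the function $u1_K$, extended by zero, is upper semi-continuous on $\hat Y$, because the sets $\{u1_K\ge t\}$, $t>0$, are compact. We say that $K$ is *useful at* $s$ if $L(u1_K)(s,a)\ge c$ for some $a\in\varphi(s)$.

Let $\mathcal F$ be a countable, uniformly dense subset of the positive continuous functions on $\hat Y$. For $g\in\mathcal F$ and $k\in N$ put
$$U_g:=\{y\in Y:g(y)>u(y)\},$$
$$S_{k,g}:=\{s\in S:Lg(s,a)<c\text{ for all }a\in\varphi(s)\text{ with }|a|\le k\}.$$
The set $U_g$ is open in $Y^*$, and $S_{k,g}$ is Borel by F1.

LEMMA 2.1. (i) *If $K:S\to\mathcal K$ is measurable, then the set of states $s$ at which $K(s)$ is useful is small.*

(ii) *If $K\in\mathcal K$ is not useful at $s$, then for every $k$ there is $g\in\mathcal F$ with $K\subset U_g$ and $s\in S_{k,g}$.*

Proof. (i) The set $\{(s,a)\in G:L(u1_{K(s)})(s,a)\ge c\}$ is Borel and has closed sections. Apply F1, extend the resulting function to a measurable selection of $\varphi$, and use $u\ge u1_{K(s)}$.

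(ii) Take continuous functions $g_m$ on $\hat Y$ decreasing to $u1_K$. The compact sets
$$\{a\in\varphi(s):|a|\le k,\ Lg_m(s,a)\ge c\}$$
decrease and have empty intersection, so one of them is empty. For this $m$, upper semi-continuity gives $\eta>0$ such that $Lg_m(s,a)\le c-\eta$ for all $a\in\varphi(s)$ with $|a|\le k$. Any $g\in\mathcal F$ with $g_m<g<g_m+\eta/2$ has the required properties. ∎

The next lemma divides a set of actions in two. Outside a compact set chosen measurably from the state, the two parts lead to almost disjoint regions.

LEMMA 2.2. *Let $\mathcal W$ be large, $W\in\mathcal W$, and $\delta>0$. There are a measurable $K:S\to\mathcal K$ and complementary clopen sets $V^0,V^1\subset Y^*$ such that the family stays large when $W$ is replaced by the two sets*
$$W^i:=\{(s,a)\in W:q(Y\setminus(K(s)\cup V^i)\,|\,s,a)<\delta\},\qquad i=0,1.$$

Proof. Suppose not, and put $D:=D(\mathcal W)$. We claim that for every measurable $K:S\to\mathcal K$ there are a measurable $K':S\to\mathcal K$ and a small set $D_0$ such that
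$$q(K'(s)\setminus K(s)\,|\,s,a)\ge\delta\qquad\text{for }(s,a)\in W,\ s\in D\setminus D_0.\tag{2.5}$$
This suffices. Start with $K=\emptyset$ and replace $K$ by $K\cup K'$ more than $1/\delta$ times. Since finitely many small sets do not cover $D$, we obtain a set of probability greater than one.

To prove the claim, let $\sigma_{s,a}$ be the restriction of $q(\cdot|s,a)$ to $Y\setminus K(s)$, regarded as a measure on $Z$. For each of the countably many clopen sets $V\subset Z$, consider the analytic set
$$A_V:=\{s\in D:\sigma_{s,a}(V)<\delta\text{ for some }a\text{ with }(s,a)\in W\}.$$
By our supposition, all the sets $A_V\cap A_{Z\setminus V}$ are small. Let $D_0$ be a small Borel set containing them. By F4 there are Borel sets $B_V$ containing $A_V\setminus D_0$ and disjoint from $A_{Z\setminus V}\setminus D_0$.

In the compact metrizable space of subprobability measures on $Z$, put
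$$\Psi(s):=\{\nu:\nu(Z\setminus V)\ge\delta\text{ for every clopen }V\text{ with }s\in B_V\}.$$
These sets are closed, and their graph is Borel. If $s\in D\setminus D_0$ and $(s,a)\in W$, then $\sigma_{s,a}\in\Psi(s)$, because $s\in B_V$ implies $s\notin A_{Z\setminus V}$. By F1 there is a measurable family $\nu_s$ with $\nu_s\in\Psi(s)$ whenever $\Psi(s)\ne\emptyset$. By (2.4) choose a measurable $K'$ with $\nu_s(Y\setminus K'(s))<\delta$.

Suppose that (2.5) fails at $(s,a)$. Then $B:=K'(s)\cup(Z\setminus Y)$ satisfies
$$\sigma_{s,a}(B)<\delta,\qquad \nu_s(Z\setminus B)<\delta.$$
Approximating $B$ in the measure $\sigma_{s,a}+\nu_s$, we find a clopen $V$ satisfying the same two inequalities. The first gives $s\in B_V$. The second then contradicts $\nu_s\in\Psi(s)$. ∎

The third lemma makes the regions reached from one group of states useless at the other groups.

LEMMA 2.3. *Let $I,J$ be finite sets, $k\in N$, and let $H:G\to\mathcal K$ be measurable. For $x\in I$, let $\mathcal W_x=(W_{x,z})_{z\in J}$ be large and let $K_x:S\to\mathcal K$ be measurable. One can pass to Borel subsets of the $W_{x,z}$, keeping all the families large, and choose $g_x\in\mathcal F$ so that, for all $x\in I$ and $z\in J$,*
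$$K_x(s)\subset U_{g_x}\ \text{ and }\ s\in S_{k,g_x}\qquad\text{for }(s,a)\in W_{x,z},\tag{2.6}$$
$$H(\omega)\subset U_{g_x}\qquad\text{for }\omega\in W_{x',z},\ x'\ne x.\tag{2.7}$$

Proof. Both properties survive further shrinking, so we may treat one $x$ at a time.

For $x'\ne x$ and $g\in\mathcal F$, let $\mathcal W^g_{x'}$ consist of the sets $\{\omega\in W_{x',z}:H(\omega)\subset U_g\}$, $z\in J$. Choose $s'\in D(\mathcal W_{x'})$ outside all those sets $D(\mathcal W_{x'}^g)$ that are small. Choose $a_z$ with $(s',a_z)\in W_{x',z}$, and put
$$Q_{x'}:=\bigcup_{z\in J}H(s',a_z).$$
If $Q_{x'}\subset U_g$, then $s'\in D(\mathcal W^g_{x'})$, and hence $\mathcal W^g_{x'}$ is large.

Let $Q\in\mathcal K$ be the union of the $Q_{x'}$, $x'\ne x$. Apply Lemma 2.1 to $K_x(s)\cup Q$. For each $s$ outside a small set there is $g\in\mathcal F$ with
$$K_x(s)\cup Q\subset U_g,\qquad s\in S_{k,g}.$$
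Since $\mathcal F$ is countable, one function $g_x$ serves a subset of $D(\mathcal W_x)$ that is not small. Restrict the sets $W_{x,z}$ to the Borel set of states served by $g_x$, and replace each $\mathcal W_{x'}$, $x'\ne x$, by $\mathcal W_{x'}^{g_x}$. ∎

Proof of Theorem 2.1. Assume that (I) fails, so that $\{Tu>d\}$ is not small. Then, for some $\eta>0$, the projection of
$$W_{\emptyset,\emptyset}:=\{\omega\in G:Lu(\omega)>d+2\eta\|u\|\}$$
is not small. By (2.4) choose a measurable $H:G\to\mathcal K$ with $q(Y\setminus H(\omega)|\omega)<\eta$. Put $K_\emptyset:=\emptyset$.

For each set $W$ constructed below, fix a continuous bijection onto $W$ as in F3. The images of the cylinders of length $k$ will be called the *$k$-pieces* of $W$. They form a countable Borel partition of $W$.

For binary words $x,z$ of length $k\ge1$, we construct Borel sets $W_{x,z}$, clopen sets $V_{x,z}\subset Y^*$, measurable maps $K_x:S\to\mathcal K$, and functions $g_x\in\mathcal F$. Writing $x^-$ for $x$ without its last letter, we require:

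(a) each family $(W_{x,z})_z$ is large, $W_{x,z}\subset W_{x^-,z^-}$, and $K_{x^-}(s)\subset K_x(s)$ for all $s$;

(b) $V_{x,z^-0}\cap V_{x,z^-1}=\emptyset$, and $q(Y\setminus(K_x(s)\cup V_{x,z})|s,a)<\eta2^{-k}$ on $W_{x,z}$;

(c) (2.6) and (2.7) hold with $I=J=\{0,1\}^k$;

(d) for each $j<k$, the set $W_{x,z}$ lies in a single $k$-piece of $W_{x|j,z|j}$.

Suppose that level $k-1$ has been constructed. In each of its families, apply Lemma 2.2 with $\delta=\eta2^{-k}$ to all the original members in turn. Take the union of the old map $K$ and the finitely many new ones. Assign the resulting objects to both one-letter extensions of the word indexing the family. This gives (a) and (b). Lemma 2.3 then gives (c). Finally, pass to suitable parts of countable partitions to obtain (d).

Now let $x,z\in C$ and fix $j$. The sets $W_{x|k,z|k}$ are non-empty and decreasing, so the pieces in (d) come from nested cylinders. These cylinders determine a point in the closed domain of the bijection onto $W_{x|j,z|j}$. By continuity, the sets $W_{x|k,z|k}$ converge to the image of that point. The limit $\omega_{x,z}$ does not depend on $j$, and therefore belongs to every $W_{x|j,z|j}$.

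The case $j=0$ shows that $\omega_{x,z}$ is continuous in $(x,z)$. Its first coordinate does not depend on $z$, since the projections of the members of a large family intersect. Write $\omega_{x,z}=(s_x,a_{x,z})$, and put
$$\Lambda_{x,z}:=H(\omega_{x,z})\cap\bigcap_{k\ge1}\big(K_{x|k}(s_x)\cup V_{x|k,z|k}\big)\in\mathcal K,\qquad Y_x:=\bigcup_{j\ge1}\bigcap_{k\ge j}U_{g_{x|k}}.$$
By (b), $q(Y\setminus\Lambda_{x,z}|\omega_{x,z})<2\eta$. Hence
$$T(u1_{\Lambda_{x,z}})(s_x)>d.\tag{2.8}$$

The functions $g_{x|k}$ are positive, and $u1_{Y_x}\le\liminf_k g_{x|k}$. For every $a\in\varphi(s_x)$, (2.6) gives $Lg_{x|k}(s_x,a)<c$ once $k\ge|a|$. By Fatou's lemma,
$$T(u1_{Y_x})(s_x)\le c.\tag{2.9}$$

Moreover,
$$\Lambda_{x',z}\subset Y_x\quad(x'\ne x),\qquad \Lambda_{x,z}\cap\Lambda_{x,z'}\subset Y_x\quad(z\ne z').\tag{2.10}$$
The first inclusion follows from (2.7). For the second, let $z$ and $z'$ first differ at place $k$. By (b), the intersection lies in $K_{x|k}(s_x)$, which lies in $Y_x$ by (a) and (2.6).

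By F2, the map $(x,z)\mapsto\Lambda_{x,z}$ is measurable. By F5, it is continuous on a product of two Cantor sets. Restrict the indices to this product and identify both factors with $C$. Properties (2.8)–(2.10) are preserved, and the set $\{(x,z,y):y\in\Lambda_{x,z}\}$ is now compact.

Let $O$, $E$ and the index map $e:E\to C\times C$ be given by F6. Put $u_0:=u1_O$ and $u_1:=u$. Then
$$u^{x,z}\ge u1_{\Lambda_{x,z}},\qquad u^{(C\setminus\{x\})\times C}\le u1_{Y_x}.$$
The second inequality holds because, by (2.10), $Y_x$ contains $O$ and all cells outside the column $x$. Now (2.8) and (2.9) give (2.2). ∎

THEOREM 2.2. *Under* B1 *and* B2, *the following are equivalent:*

(i) *$Tu$ is measurable for every $u\in M(Y)$;*

(ii) *for every $u\in M(Y)$ and $\varepsilon>0$, some measurable selection $f$ of $\varphi$ satisfies $Lu(s,f(s))\ge Tu(s)-\varepsilon$ for all $s$;*

(iii) *there is no Blackwell configuration.*

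*Moreover, let $\Delta$ be the supremum of $d-c$ over configurations with $0\le u_0\le u_1\le1$, and let $\Delta=0$ if there are none. Then*
$$\sup_{0\le u\le1}\ \inf_f\|Tu-Lu(\cdot,f(\cdot))\|=2\sup_{0\le u\le1}\ \inf_{w\in M(S)}\|Tu-w\|=\Delta,\tag{2.11}$$
*where $u\in M(Y)$ and $f$ ranges over the measurable selections of $\varphi$.*

Proof. If $f$ is as in (ii), then $Tu$ is within $\varepsilon/2$ of the measurable function $Lu(\cdot,f(\cdot))+\varepsilon/2$. Hence (ii) implies (i), and the first term of (2.11) is at least the second.

Given a configuration, take a Borel $B\subset C\times C$ with a non-Borel projection. If $w\in M(S)$ and $\|Tu^B-w\|<(d-c)/2$, then (2.3) gives
$$\operatorname{proj}B=\{x:w(s_x)>(c+d)/2\},$$
which is impossible. Hence (i) implies (iii), and the second term of (2.11) is at least $\Delta$.

Finally, let $u\ge0$ and $\varepsilon,\eta>0$, and suppose that (II) fails whenever $d-c=\varepsilon$. For every integer $j$, Theorem 2.1 gives a selection $f_j$ with $Lu(s,f_j(s))\ge j\eta$ whenever $Tu(s)>j\eta+\varepsilon$. For given $s$, the largest such $j$ yields
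$$Lu(s,f_j(s))\ge Tu(s)-\varepsilon-\eta.$$
Since $Tu$ is bounded, only finitely many $j$ occur in this way. Choosing the best of these selections at each state is a measurable operation. This proves that (iii) implies (ii), since a constant may be added to $u$. Taking $0\le u\le1$ and $\varepsilon>\Delta$ shows that the first term of (2.11) is at most $\Delta$. ∎

The selection theorems of Brown and Purves [3] and Nowak ([15], Theorem 2.1) require semi-continuity of the maximized function in the action. Here $Lu(s,\cdot)$ may be an arbitrary bounded Borel function. Without regularity assumptions, nearly maximizing selections exist in larger measurability classes; see Blackwell, Freedman and Orkin [2].

The closest converse result known to us is the theorem of Purves [16] on maps that preserve Borel sets, stated in Section 5. Holický and Zelený [10] proved a related converse for images of closed sets, which Milewski and Pol [13] extended to certain set-valued maps. Building a Cantor scheme from sets outside a σ-ideal is a standard method; compare Solecki [18] and Miller [14]. Lemma 2.2 is related to the construction of perfect families of disjointly supported measures by Burgess and Mauldin [4]. The additional difficulty here is that the laws may overlap, both at one state and between states.

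**3. Dynamic programming model.** We consider the model $(S,A,\varphi,q,r,\beta)$ of [15], with the following data:

(i) the state space $S$ is a non-empty SB-space;

(ii) the action space is $A=R^n$;

(iii) the sets $\varphi(s)$ of feasible actions are non-empty and closed, and their graph $G$ is Borel;

(iv) the law of motion $q$ is a transition probability from $G$ to $S$;

(v) the reward $r$ belongs to $M(G)$;

(vi) the discount factor satisfies $0<\beta<1$.

A *policy* $\pi$ is a sequence of Borel transition probabilities from histories to feasible actions. A measurable selection $f$ of $\varphi$ defines the *stationary policy* $f^{(\infty)}$.

For $h\in M(S)$, the *problem with reward $r+h$* has the expected reward and optimal reward functions
$$v^h_\pi(s):=E^\pi_s\sum_{k\ge1}\beta^{k-1}\big(r(s_k,a_k)+h(s_k)\big),\qquad v^h:=\sup_\pi v^h_\pi.$$
Each $v^h_\pi$ is measurable. A policy is *ε-optimal* if $v^h_\pi\ge v^h-\varepsilon$ at every state.

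Let $L$ and $T$ be given by (2.1) with $Y=S$. It is known that $v^h$ is universally measurable and solves the optimality equation
$$v^h=h+Tv^h\tag{3.1}$$
(see [19], Theorems 7.1 and 8.2, and [9] for state-dependent action sets).

**4. Criteria of ε-optimality and measurability.** The two results of this section connect the infinite-horizon problem with the one-step problem. They need no continuity assumptions. The first is standard.

THEOREM 4.1 (cf. [1] and [15], Theorem 4.2). *If condition* (ii) *of Theorem* 2.2 *holds with $Y=S$, then every $v^h$ is measurable, and every problem with reward $r+h$ has a stationary ε-optimal policy for each $\varepsilon>0$.*

Proof. Each $Tu$ is a uniform limit of measurable functions. Thus $u\mapsto h+Tu$ is a contraction of $M(S)$, with a fixed point $u$. Iterating $h(s)+Lu(s,a)\le u(s)$ along any policy gives $v^h_\pi\le u$.

Choose $f$ with $h(s)+Lu(s,f(s))\ge u(s)-\varepsilon(1-\beta)$. Iteration gives $v^h_{f^{(\infty)}}\ge u-\varepsilon$. Hence $v^h=u$, and $f^{(\infty)}$ is ε-optimal. ∎

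THEOREM 4.2. *If $v^h$ is measurable for every $h\in M(S)$, then $T$ maps $M(S)$ into itself.*

Proof. As a map from $M(S)$ to the space of all bounded functions, $T$ has Lipschitz constant at most $\beta$. Call $\lambda\in(0,1]$ *admissible* if, for every $h\in M(S)$, the equation
$$u=h+\lambda Tu$$
has a solution $u=J_\lambda h$ in $M(S)$. The solution is then unique, and $J_\lambda$ has Lipschitz constant at most $1/(1-\beta)$. By (3.1), the number $1$ is admissible.

Choose $\theta\in(0,1)$ with $\theta^{-1}-1<1-\beta$. If $\lambda$ is admissible, then $u=h+\theta\lambda Tu$ is equivalent to
$$u=J_\lambda\big(\theta^{-1}h+(1-\theta^{-1})u\big).$$
The right-hand side is a contraction of $M(S)$ in $u$. Hence $\theta\lambda$ is admissible, and so are all the powers $\theta^k$.

Fix $h$ and put $u_k:=J_{\theta^k}h$. Then $\|u_k-h\|\le\theta^k\|Th\|/(1-\beta)$. The measurable functions $Tu_k=\theta^{-k}(u_k-h)$ therefore converge uniformly to $Th$. ∎

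The change of parameter in this proof is the resolvent identity of nonlinear semigroup theory; see Crandall and Liggett [5].

**5. Existence of ε-optimal policies.** We can now prove the main result.

THEOREM 5.1. *Let the model of Section* 3 *satisfy* B1 *and* B2. *The following are equivalent:*

(a) *$v^h$ is measurable for every $h\in M(S)$;*

(b) *for every $h\in M(S)$ and $\varepsilon>0$, the problem with reward $r+h$ has an ε-optimal policy;*

(c) *for every $h\in M(S)$ and $\varepsilon>0$, it has a stationary ε-optimal policy;*

(d) *the model contains no Blackwell configuration.*

*Whether these conditions hold does not depend on $\beta\in(0,1)$.*

Proof. Clearly (c) implies (b). Under (b), each $v^h$ is a uniform limit of measurable functions, so (a) holds. Theorems 4.2 and 2.2 show that (a) implies (d). Theorems 2.2 and 4.1 show that (d) implies (c). A change of $\beta$ in (2.2) is compensated by rescaling $u_0$ and $u_1$. ∎

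Consequently, under B1, measurability of all optimal reward functions is equivalent to the existence of stationary ε-optimal policies in any class of rewards that satisfy B2, provided the class is closed under adding members of $M(S)$. Two such classes are $M(S)$ itself and the bounded measurable rewards continuous in the action.

The following observation helps to verify (d). A family of measures is *dominated* if its members are all absolutely continuous with respect to one finite measure.

LEMMA 5.1. *In the setting of Section* 2, *let a Blackwell configuration be given, and put*
$$A_x:=\{a\in\varphi(s_x):Lu^{x,z}(s_x,a)>(c+d)/2\text{ for some }z\in C\}.$$
*Then the laws $q(\cdot|s_x,a)$, $a\in A_x$, are not dominated. In particular, $A_x$ is uncountable.*

Proof. For every $z$, some action satisfies the displayed inequality. Since $Tu_0(s_x)\le c$, this action gives positive probability to the cell $e^{-1}(x,z)$. A finite measure cannot charge uncountably many disjoint sets. ∎

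Under setwise continuity in the action, the laws at $s$ are dominated by $\sum_k2^{-k}q(\cdot|s,a_k)$, where $(a_k)$ is dense in $\varphi(s)$. Thus Theorem 5.1 contains Theorem 5.1 of [15].

For deterministic systems the functions $u_0,u_1$ can be removed from the criterion. Let $q(\cdot|s,a)$ be the unit mass at $F(s,a)$, and let $\Gamma(s):=F(s,\varphi(s))$ be the set of successors of $s$. Given $P\subset S$, call a successor of $s\in P$ *private* if it is not a successor of any other state of $P$.

THEOREM 5.2. *In the model of Section* 3, *let $r=0$ and let the motion be given by a measurable $F:G\to S$ that is continuous in the action. Then conditions* (a)–(d) *fail if and only if there is a Cantor set $P\subset S$ in which every state has uncountably many private successors.*

Proof. Given a configuration, put $P:=\{s_x:x\in C\}$. For each $(x,z)$ there is $y\in\Gamma(s_x)$ with $\beta u^{x,z}(y)>c$. By (2.3), this $y$ lies in the cell $e^{-1}(x,z)$ and in no $\Gamma(s_{x'})$ with $x'\ne x$. Hence $s_x$ has uncountably many private successors.

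Conversely, let $P$ be given. Put $\Gamma_k(s):=\{F(s,a):a\in\varphi(s),\ |a|\le k\}$. These sets are compact. Their graph is obtained by projecting, along $a$, a Borel set with closed sections in $R^n$. By F1 and F2, the maps $\Gamma_k$ are measurable.

Shrinking $P$ preserves private successors. By F5 we may therefore assume that all $\Gamma_k$ are continuous on $P$. The graph of $\Gamma$ over $P$ is then σ-compact. By F6, the set $E$ of private successors is Borel, and the predecessor map $p:E\to P$ is measurable. All its fibres are uncountable. We now use the theorem of Purves [16]:

*A measurable map between SB-spaces sends every Borel set to a Borel set if and only if at most countably many of its fibres are uncountable.*

It gives a Borel $B\subset E$ with $p(B)$ non-Borel. On $P$ we have $T1_B=\beta1_{p(B)}$. By Theorem 4.2, (a) fails. ∎

Next we consider systems whose new state is $\Phi(a,\xi)$, where $\xi$ is a random disturbance. Let $\Xi$ be an SB-space with a σ-finite measure $\mu$, and assume:

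B3. The law of motion is
$$q(B|s,a)=\int_\Xi1_B(\Phi(a,\xi))\,p(s,a,\xi)\,\mu(d\xi),$$
where $\Phi:R^n\times\Xi\to S$ is measurable, and $p$ is a jointly measurable probability density, continuous in $a\in\varphi(s)$.

No continuity of $\Phi$ is required, and the laws at a state need not be dominated. An example is $\Phi(a,\xi)=a-\xi$ with $p=1$ and an arbitrary probability $\mu$, where $a$ is the stock after ordering and $\xi$ is the demand. By an *algebraic curve* we mean the zero set in $R^2$ of a non-zero polynomial.

THEOREM 5.3. *Let the model of Section* 3 *satisfy* B3, *and let $r$ be continuous in the action. Suppose that either*

(i) *$n=1$ and every $\varphi(s)$ has a countable boundary, or*

(ii) *$n=2$ and every $\varphi(s)$ is countable or is the closure of an open set whose boundary lies on an algebraic curve, which may depend on $s$.*

*Then the optimal reward function is measurable, and a stationary ε-optimal policy exists for every $\varepsilon>0$.*

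Proof. Apply Section 2 with $Y:=R^n\times\Xi$ and with the law of the pair $(a,\xi)$ as the transition probability. Denote the corresponding operator by $L'$. By Scheffé's theorem, $a\mapsto p(s,a,\cdot)$ is continuous in $L^1(\mu)$. Together with dominated convergence, this gives B1 for the new transition probability. Since $Lw=L'(w\circ\Phi)$, Theorems 2.2 and 4.1 reduce the proof to showing that $L'$ has no Blackwell configuration.

Suppose that it has one, and let $A_x$ be as in Lemma 5.1. Choose $\eta>0$ with
$$2\eta(1+\|u_0\|+\|u_1\|)<(d-c)/2.$$
Take a small rational ball $U$ containing a point of $A_x$ that is a condensation point of $A_x$. By continuity we can arrange that
$$|r(s_x,a)-t|<\eta,\qquad \|p(s_x,a,\cdot)-p_0\|_{L^1(\mu)}<\eta,\qquad a\in U\cap\varphi(s_x),$$
where $t$ is rational and $p_0$ belongs to a fixed countable dense subset of $L^1(\mu)$. The same triple $(U,t,p_0)$ occurs for all $x$ in an uncountable set $X$.

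Let $x\ne x'$ belong to $X$, and let $a\in A_x\cap U$. If $a\in\varphi(s_{x'})$, then the choice of $\eta$ gives $L'u^{x,z}(s_{x'},a)>c$ for some $z$, contrary to (2.3). Hence each set $F_x:=\varphi(s_x)$, $x\in X$, has uncountably many points that lie in no other $F_{x'}$, $x'\in X$. Call these points private.

A private point interior to $F_x$ lies in a rational ball contained in $F_x$, and two indices cannot share such a ball. After discarding countably many indices, all the private points just obtained are boundary points. This is a contradiction in case (i).

In case (ii), $F_x$ is the closure of an open set $O_x$ whose boundary lies in the zero set of a square-free polynomial $Q_x$. This curve has finitely many singular points. Choose a non-singular point of it that is private and is a condensation point of private points. Exactly one irreducible factor $P_x$ of $Q_x$ vanishes there.

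Interchange the coordinates if necessary. By the implicit function theorem, the chosen point lies in an open rational rectangle $I\times J$ in which the zero sets of $Q_x$ and $P_x$ both equal the graph of a continuous function $f_x:I\to J$. The parts of the rectangle above and below this graph are connected and miss the boundary of $O_x$. At least one of them meets $O_x$ and therefore lies in it. After a reflection, we may assume that $F_x$ contains all points of the rectangle on or below the graph.

Let $m$ be the degree of $P_x$. Choose $m^2+1$ disjoint rational subintervals of $I$, each containing the abscissa of a private point on the graph. There are only countably many choices of the orientation, the rectangle, $m$ and the subintervals. Thus two indices $x\ne x'$ share them.

In each subinterval, $f_x-f_{x'}$ is positive at the abscissa of a private point of $F_x$ and negative at that of a private point of $F_{x'}$. It therefore has a zero there. So $P_x$ and $P_{x'}$ have more than $m^2$ common zeros. By Bézout's theorem and irreducibility, they are proportional. Hence $f_x=f_{x'}$, a contradiction. ∎

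The usual existence theorems for Borel policies follow one of two routes. One assumes setwise continuity in the action; see Schäl [17], Nowak [15], and Feinberg and Kasyanov [7]. The other assumes weak continuity of the law and semi-continuity of the reward jointly in the state and the action; see [17] and Feinberg, Kasyanov and Zadoianchuk [8]. Neither covers undominated laws together with rewards that are merely measurable in the state. For $\Phi(a,\xi)=\xi$, assumption B3 is the density condition from the appendix of [15], and in that case no restriction on $n$ or on the shape of the action sets is needed.

**6. Appendix.** The examples below show the role of the assumptions. In all of them $r=0$.

*Closed Euclidean action sets and weak continuity.* Let $X$ be the set of irrationals in $[0,1]$. There is a relatively closed $B\subset X\times X$ with non-empty sections $B_s$ and no measurable selection ([11], 18.17). No Borel transition probability gives positive mass to $B_s$ for every $s$, since this would yield such a selection ([11], 18.7).

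Let $S:=X\cup\{2,3\}$, with $2$ and $3$ absorbing. At $s\in X$, the action $a$ leads to $2$ if $a\in B_s$, and to $3$ otherwise. Consider two choices of actions at these states.

1. Take $\varphi(s)=[0,1]$. All assumptions of Theorem 5.1 hold except B1.
2. Take the Polish action space $X\cup\{-1\}$ and its closed subsets $\varphi(s)=B_s\cup\{-1\}$. The law is then continuous in the action even in total variation.

In both cases
$$v^h(s)=h(s)+\frac{\beta}{1-\beta}\max\{h(2),h(3)\},\qquad s\in X,$$
so every $v^h$ is measurable. For $h=1_{\{2\}}$ and $\varepsilon<\beta/(1-\beta)$, however, an ε-optimal policy would have to charge every $B_s$ at the first step. Thus (a) holds and (b) fails.

*A single reward.* Let $S$ be the disjoint union of $X$ and $X\times[0,1]$, and let the action $a\in[0,1]$ lead from $s\in X$ to the absorbing state $(s,a)$. Then B1 and B2 hold. For $h=1_B$, the function $v^h$ is measurable, but there is no ε-optimal policy for small $\varepsilon$. Hence the quantifier over $h$ in Theorem 5.1 cannot be dropped.

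*Dimension and shape.* Let $S=R^n$, $n\ge3$, let $\varphi(s)$ be the closed unit ball centred at $s$, and let the next state be $a$. If $P$ is a Cantor set on a line, then the equator of each ball, perpendicular to that line, consists of private successors. By Theorem 5.2, the conclusion of Theorem 5.3 fails for some state reward. That suprema over closed balls in $R^3$ can destroy Borel measurability was observed by Luiro, Parviainen and Saksman [12].

In the plane, convexity cannot replace the algebraic boundary. Embed $C\times C$ in a circle, and use the convex hulls of the columns $\{x\}\times C$ as the action sets at a Cantor set of states. Every point of a column is then a private successor.

*A stochastic configuration.* In fair red-and-black, $S=[0,1]$, $\varphi(s)=[0,\min\{s,1-s\}]$, and the next state is $s+a$ or $s-a$ with equal probabilities. Choose Cantor sets $P\subset(0.4,0.6)$ and $Q\subset(0.2,0.3)$ whose union is linearly independent over the rationals. They can be obtained by rescaling, with rational factors, two disjoint portions of an independent Cantor set ([11], 19.2).

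Take $s_x=x$, the cells $\{x-z,x+z\}$ for $(x,z)\in P\times Q$, and $u_0=0$, $u_1=1$. The cells are disjoint. The stake $z$ at $x$ reaches the cell indexed by $(x,z)$ with certainty. No stake at $x$ has both outcomes in other columns, since this would give
$$2x=x'+x''\pm z'\pm z''\qquad\text{with }x',x''\ne x.$$
We obtain a Blackwell configuration with levels $\beta/2$ and $\beta$. The underlying phenomenon is the non-Borel sum of two Borel sets; see Erdős and Stone [6].

**References**

[1] D. Blackwell, *Discounted dynamic programming*, Ann. Math. Statist. 36 (1965), p. 226-235.

[2] D. Blackwell, D. Freedman and M. Orkin, *The optimal reward operator in dynamic programming*, Ann. Probab. 2 (1974), p. 926-941.

[3] L. D. Brown and R. Purves, *Measurable selections of extrema*, Ann. Statist. 1 (1973), p. 902-912.

[4] J. P. Burgess and R. D. Mauldin, *Conditional distributions and orthogonal measures*, Ann. Probab. 9 (1981), p. 902-906.

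[5] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. 93 (1971), p. 265-298.

[6] P. Erdős and A. H. Stone, *On the sum of two Borel sets*, Proc. Amer. Math. Soc. 25 (1970), p. 304-306.

[7] E. A. Feinberg and P. O. Kasyanov, *MDPs with setwise continuous transition probabilities*, Oper. Res. Lett. 49 (2021), p. 734-740.

[8] E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk, *Average cost Markov decision processes with weakly continuous transition probabilities*, Math. Oper. Res. 37 (2012), p. 591-607.

[9] K. Hinderer, *Foundations of non-stationary dynamic programming with discrete time parameter*, Springer, Berlin 1970.

[10] P. Holický and M. Zelený, *A converse of the Arsenin–Kunugui theorem on Borel sets with σ-compact sections*, Fund. Math. 165 (2000), p. 191-202.

[11] A. S. Kechris, *Classical descriptive set theory*, Springer, New York 1995.

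[12] H. Luiro, M. Parviainen and E. Saksman, *On the existence and uniqueness of p-harmonious functions*, Differential Integral Equations 27 (2014), p. 201-216.

[13] P. Milewski and R. Pol, *On a theorem of Holický and Zelený concerning Borel maps without σ-compact fibers*, Czechoslovak Math. J. 53 (2003), p. 535-543.

[14] B. D. Miller, *The graph-theoretic approach to descriptive set theory*, Bull. Symbolic Logic 18 (2012), p. 554-575.

[15] A. Nowak, *Discounted dynamic programming on Euclidean spaces*, Zastos. Mat. 16, no. 3 (1979).

[16] R. Purves, *Bimeasurable functions*, Fund. Math. 58 (1966), p. 149-157.

[17] M. Schäl, *Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal*, Z. Wahrscheinlichkeitstheorie verw. Geb. 32 (1975), p. 179-196.

[18] S. Solecki, *Covering analytic sets by families of closed sets*, J. Symbolic Logic 59 (1994), p. 1022-1031.

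[19] R. E. Strauch, *Negative dynamic programming*, Ann. Math. Statist. 37 (1966), p. 871-890.

**SUMMARY**

We study discounted Borel models with closed action sets in $R^n$, a law of motion weakly continuous in the action, and a bounded reward upper semi-continuous in the action. An arbitrary bounded Borel function of the state is added to the reward. Stationary Borel ε-optimal policies exist for all the resulting problems if and only if all their optimal reward functions are Borel, and this holds if and only if the model contains no Blackwell configuration. For deterministic systems with state rewards, the condition is expressed through reachable sets.
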